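# Kozen's Axiomatization Simulates Binary-Tree Cyclic Proofs in Polynomial Closure Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dekker, Kloibhofer, Marti and Venema obtained the cyclic proof system BT for the modal μ-calculus from a determinization construction based on binary trees. They asked how such annotated systems relate to Kozen's Hilbert-style axiomatization. We translate every BT proof directly into a proof in Kozen's system that is only polynomially larger. Here formulas are measured by the size of their closure, and Kozen's system includes uniform substitution. The translation extends to a system BT⁺ with cut, lemmas and some structural rules. In the same measure BT⁺ polynomially simulates Kozen's system, so these two systems are polynomially equivalent. Together with the completeness of BT, the translation gives a proof of Walukiewicz' completeness theorem that uses no disjunctive normal form.

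**Keywords:** modal μ-calculus · cyclic proofs · Kozen's axiomatization · proof complexity · determinization

## 1 Introduction

*The modal μ-calculus.* Adding least and greatest fixpoints to modal logic yields the modal μ-calculus. Kozen [12] axiomatized it by an unfolding axiom and an induction rule, and Walukiewicz [20] proved this system, Koz, complete. His proof shows, by induction on formulas, that every formula provably implies an equivalent one in disjunctive normal form.

*Derivation systems.* A second family of calculi descends from the tableau games of Niwiński & Walukiewicz [15]. These calculi have no induction rule, and their proofs may contain cycles. Annotations taken from a deterministic automaton certify that the cycles are sound. Safra's construction gives the system JS of Jungteerapanich [9] and Stirling [18]. A construction with binary trees gives the system BT of Dekker, Kloibhofer, Marti & Venema [4]. Both systems are cut-free and complete.

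*From cycles to induction.* A cyclic proof contains no induction invariants, so a translation into Koz has to invent them. Afshari & Leigh [1] proposed a translation of JS through an intermediate system Clo, but Kloibhofer [11] showed that Clo is incomplete. Dekker et al. name a connection between annotated calculi and Koz, with a resulting new completeness proof, as an original aim of their work. Tamura [19] reports that annotated systems have not yet yielded the completeness of Koz, and lists a proof without disjunctive normal forms as an open problem.

Behind this lies a quantitative question that completeness does not answer. If a formula has a *small* annotated cyclic proof, does it have a *small* proof by induction?

*Why binary trees.* The construction behind BT simplifies its trees only by identifying a node with its unique child. Hence the formulas that it still traces back to a given earlier unfolding are exactly those below one node of a current tree. A proof contains only polynomially many such sets of formulas. We write one fixpoint equation for each of them and use the solutions as invariants.

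*Our contribution.* Throughout, formulas are measured by closure size, and Koz has the rule of uniform substitution.

1. We show that Koz polynomially simulates BT (Theorem 2). This holds even for an extension BT⁺ with graph-shaped proofs, cut, weakening, identity axioms, lemmas, and a rule that starts tracking a formula.
2. We show that BT⁺ polynomially simulates Koz (Theorem 3). So for every formula, its smallest proofs in these two systems are polynomially related.
3. From the completeness of BT we obtain that of Koz, without transforming formulas into guarded or disjunctive form (Corollary 1).

We claim no polynomial bound on the length of formulas written as strings, and no polynomial simulation of JS.

*Related work.* Walukiewicz' proof has been reworked in [2,6,19], each time through disjunctive formulas or automata. Afshari, Leigh & Menéndez Turata [2] also give a cyclic calculus with the same theorems as Koz, whose completeness uses cut and this normal form. Doumane [5] gives a constructive completeness proof for linear time. Sprenger & Dam [17] and Grotenhuis & Otten [8] translate cyclic proofs into inductive ones after unfolding them. Their target logics can quantify over the elements of a well-founded order, which Koz cannot. For arithmetic, Das [3] gives a translation with exponential overhead.

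We borrow several ideas. Reading invariants off automata is due to Walukiewicz. Lemma 8 is a polynomial-size form of the argument of Kozen and Walukiewicz for aconjunctive formulas and thin refutations [12,20]. The inequalities it establishes resemble superadditivity in coalition logic [16]. Our order on proof nodes is an induction order in the style of [17], and the rule Mark is modelled on the focus rule of [14]. The treatment of closure size follows [13]. The trees of BT are themselves compressed profile trees [7].

*Overview of paper.* Section 2 defines the proof systems and collects facts on equation systems. Section 3 analyses the annotations, and Section 4 contains the two simulations. Two syntactic lemmas are proved in the appendix.

## 2 Preliminaries

*Binary strings.* We write $s\sqsubseteq t$ if $s$ is a prefix of $t$, and $s\sqsubset t$ if it is a proper prefix. A string is *marked* if it contains a $1$.

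*Modal μ-calculus: Syntax.* Formulas are built from $p,\overline p,\bot,\top$ by $\lor,\land,\Diamond,\Box,\mu x,\nu x$. The body of a binder must be *positive* in $x$, that is, have no free $\overline x$. We identify alphabetic variants, and substitution avoids capture. The negation $\overline\varphi$ is the De Morgan dual of $\varphi$. Both $\varphi\to\psi$ and $\varphi\le\psi$ denote $\overline\varphi\lor\psi$. A *subformula* is always an occurrence none of whose free variables is bound by the surrounding formula.

The unfolding of $\xi=\eta x.\varphi$ is $\mathrm{unf}(\xi)=\varphi[\xi/x]$. The relation $\to_C$ leads from a Boolean or modal formula to its arguments, and from a fixpoint formula to its unfolding. We write $\mathrm{Clos}$ for closure under $\to_C$, and $|\varphi|$ for the cardinality of $\mathrm{Clos}(\varphi)$. The following facts are standard; see [13].

- **(F1)** Every subformula of $\varphi$ belongs to $\mathrm{Clos}(\varphi)$.
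- **(F2)** $|\overline\varphi|=|\varphi|$, and $\mathrm{Clos}(\varphi[\psi/x])\subseteq\mathrm{Clos}(\varphi)[\psi/x]\cup\mathrm{Clos}(\psi,\overline\psi)$.
- **(F3)** Every closed $\to_C$-walk contains a fixpoint formula that is a subformula of all formulas on the walk.

A *parity function* for a finite closed set $\Phi$ gives each fixpoint formula $\xi\in\Phi$ a *priority* $\Omega(\xi)\in\omega$, which is even exactly for ν-formulas. It must satisfy $\Omega(\xi)<\Omega(\xi')$ whenever $\xi$ is a proper subformula of $\xi'$ and $\xi'\in\mathrm{Clos}(\xi)$. Ordering formulas by length gives an injective parity function with values in $O(|\Phi|)$.

*Kozen's system.* Koz has finitely many axioms for classical propositional logic, the axiom K, modus ponens, necessitation and uniform substitution. It also has the axiom and coinduction rule

$$\nu x.\varphi\le\varphi[\nu x.\varphi/x],\qquad\qquad\frac{\psi\le\varphi[\psi/x]}{\psi\le\nu x.\varphi},$$

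and their duals for μ. A proof is a sequence of lines. Its *size* is the number of lines plus the cardinality of the closure of the set of all lines.

*Cyclic proofs.* Fix $\Phi$, $\Omega$ and an even number $m$ that bounds the even priorities. A *token* $a=\varphi^\sigma$ is a formula $\varphi\in\Phi$ annotated by a tuple $\sigma=(a_0,a_2,\dots,a_m)$ of binary strings. The indices are called *positions*. A *sequent* is a finite nonempty set of tokens.

For a rule application with conclusion $\Delta$, let $o_k$ be the shortest string in $0^*$ that is not a proper prefix of any $a_k$ with $a\in\Delta$. Put $o=(o_0,\dots,o_m)$. The annotation $\sigma{\upharpoonright}j$ arises from $\sigma$ by putting $o_k$ at every position $k>j$. The operation $\cdot\,d_j$ appends the letter $d$ at position $j$. The rules of BT [4] are as follows, where $j=\Omega(\xi)$.

| Rule | Conclusion | Premises |
|---|---|---|
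| Ax1 | $p^\sigma,\overline p^{\,\tau},\Gamma$ | none |
| Ax2 | $\top^\sigma,\Gamma$ | none |
| $\mathsf R_\lor$ | $(\varphi\lor\psi)^\sigma,\Gamma$ | $\varphi^\sigma,\psi^\sigma,\Gamma$ |
| $\mathsf R_\land$ | $(\varphi\land\psi)^\sigma,\Gamma$ | $\varphi^\sigma,\Gamma$ and $\psi^\sigma,\Gamma$ |
| $\mathsf R_\Box$ | $\Box\varphi^\sigma,\Diamond\Gamma,\Delta$ | $\varphi^\sigma,\Gamma$ |
| $\mathsf R_\mu$ | $\xi^\sigma,\Gamma$, with $\xi$ a μ-formula | $\mathrm{unf}(\xi)^{\sigma\upharpoonright j},\Gamma$ |
| $\mathsf R_\nu$ | $\xi^\sigma,\Gamma$, with $\xi$ a ν-formula | $\mathrm{unf}(\xi)^{(\sigma\upharpoonright j)\cdot1_j},\Gamma^{\cdot0_j}$ |
| Resolve | $\varphi^\sigma,\varphi^\tau,\Gamma$, with $\sigma>\tau$ lexicographically | $\varphi^\sigma,\Gamma$ |

There is one more rule, $\mathsf{Compress}_k^{rd}$, for a string $r$ and a letter $d$. It applies if some string at position $k$ has the prefix $r$, and every such string has the prefix $rd$. Its premise arises by deleting this letter $d$ from these strings. If $d=1$, then $r$ must be marked.

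A *name* is a pair $n=(k,t)$ of a position $k$, its *level*, and a marked string $t$. Its *block* in a sequent $\Gamma$ is
$$\Gamma(n)=\{a\in\Gamma : t\sqsubseteq a_k\}.$$
A name is *present* if its block is nonempty. A set of nodes of a graph is *strongly connected* if it is the set of nodes of a closed walk with at least one edge.

**Definition 1.** A *derivation* is a finite rooted graph in which every node is reachable from the root. Each node $v$ carries a sequent $\Gamma_v$ and a rule application with this conclusion, and has one edge for each premise, leading to a node that carries it. All strings at the root are empty.

A name $(k,t)$ is *preserved* at $v$ if it is present at $v$ and $v$ does not apply $\mathsf{Compress}_k^{rd}$ with $r\sqsubset t$. It *progresses* at $v$ if $v$ applies $\mathsf{Compress}_k^{r1}$ with $r\in t0^*$.

A derivation is a *cyclic proof* if for every strongly connected set $C$ some name is preserved at all nodes of $C$ and progresses at one of them.

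The BT proofs of [4] are trees with back edges in which Resolve, and then Compress, take precedence over the other rules. After contracting their discharge steps they are cyclic proofs in our sense. (Unmarked strings are allowed in [4], but can never progress.)

**Theorem 1 ([4, Sect. 4.3]).** *A finite set $\Gamma$ of formulas, annotated with empty strings, has a BT proof iff $\bigvee\Gamma$ is valid.*

**Definition 2.** A *BT⁺ proof* is a finite sequence of cyclic proofs, each with its own $\Phi$, $\Omega$ and $m$. It proves the root sequent of its last member. Besides the rules of BT, the members may use the following rules.

| Rule | Conclusion | Premises |
|---|---|---|
| Id | $\varphi^\sigma,\overline\varphi^{\,\tau},\Gamma$ | none |
| Lem | a sequent whose formulas include a substitution instance of the root sequent of an earlier member | none |
| Weak | $\Gamma,\Delta$ | $\Gamma$ |
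| Cut | $\Gamma$ | $\varphi^o,\Gamma$ and $\overline\varphi^{\,o},\Gamma$ |
| $\mathsf{Mark}_j$ | $\varphi^\sigma,\Gamma$, with $\sigma$ unmarked at all positions $\ge j$ | $\varphi^{\sigma\cdot1_j},\Gamma^{\cdot0_j}$ |

The *size* of a cyclic proof is $|\Phi|$ plus the sum of $1+\mathrm{length}(a_k)$ over all nodes, tokens and positions. The size of a BT⁺ proof is the sum of the sizes of its members.

*Equation systems.* A *system* $E$ is a list of equations $x_i=_{\eta_i}f_i$, for $1\le i\le N$, with $\eta_i\in\{\mu,\nu\}$. Each $f_i$ is built by $\lor,\land,\Diamond,\Box$ from $x_1,\dots,x_N$ and from *parameters*, which are formulas with no free $x_j$. For an $N$-tuple $X$ of formulas, $f(X)$ is the result of substituting $X$ for these variables. Gaussian elimination defines the tuples

$$E^N=(x_1,\dots,x_N),\qquad E^{\ell-1}=E^\ell[\,\eta_\ell x_\ell.f_\ell(E^\ell)\,/\,x_\ell\,].$$

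An *assignment* is a tuple $\beta=(\beta_1,\dots,\beta_\ell)$ of formulas, with $\ell\le N$. We put $E[\beta]=E^\ell[\beta_1/x_1,\dots,\beta_\ell/x_\ell]$. The *solution* of $E$ is $E[\,]=E^0$. The *dual* system exchanges μ with ν, $\lor$ with $\land$, and $\Diamond$ with $\Box$, and negates the parameters. Its solution is the componentwise negation of $E[\,]$.

**Lemma 1.** *Let $\beta$ be an assignment of length $\ell$.*

1. *If $i\le\ell$, then $E[\beta]_i=\beta_i$. If $i>\ell$, then $E[\beta]_i$ is an $\eta_i$-formula with unfolding $f_i(E[\beta])$.*
2. *If $\ell<N$ and $\zeta=E[\beta]_{\ell+1}$, then $E[\beta,\zeta]=E[\beta]$, and $\zeta=\eta_{\ell+1}x.f_{\ell+1}(E[\beta,x])$ for fresh $x$.*
3. *Let $\xi_1,\dots,\xi_N$ list the fixpoint formulas of a finite closed set $\Phi$ by nondecreasing priority. Let $\varphi^\circ$ arise from $\varphi\in\Phi$ by replacing each maximal fixpoint subformula $\xi_i$ by $x_i$. Let $F$ be the system $x_i=_{\eta_i}\mathrm{unf}(\xi_i)^\circ$, where $\eta_i$ is the binder of $\xi_i$. Then $\varphi=\varphi^\circ(F[\,])$.*

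By item 1, the closure of $E[\beta]$ contains at most one formula for each variable or subterm of $E$, besides the closures of $\beta$ and of the parameters. By items 2 and 3, the body of a fixpoint formula $\xi$ therefore has closure size $O(|\xi|)$.

We call a Koz derivation *short* if its size is polynomial in the sizes of the formulas and systems involved.

**Lemma 2 (Monotonicity).** *If $\varphi$ is positive in $x$, then $\varphi[\psi/x]\le\varphi[\chi/x]$ has a short derivation from $\psi\le\chi$. Both implications between a fixpoint formula and its unfolding have short proofs.*

**Lemma 3 (Strengthened coinduction).** *Let $\beta$ have length $\ell$, let $\eta_{\ell+1}=\nu$, and let $\zeta=E[\beta]_{\ell+1}$. For a formula $\theta$ put $\beta'=(\beta,\zeta\lor\theta)$. There are short derivations*

1. *of $E[\beta]_i\le E[\beta']_i$ for all $i$;*
2. *of $\theta\le\zeta$, and of $E[\beta']_i\le E[\beta]_i$ for all $i$, from $\theta\le f_{\ell+1}(E[\beta'])$.*

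*Proof.* Since $E[\beta]=E[\beta,\zeta]$, item 1 is an instance of monotonicity. It gives $\zeta\le f_{\ell+1}(E[\beta])\le f_{\ell+1}(E[\beta'])$. Under the hypothesis of item 2 we thus have $\zeta\lor\theta\le f_{\ell+1}(E[\beta,\zeta\lor\theta])$. Coinduction yields $\zeta\lor\theta\le\zeta$, and monotonicity yields the rest. ∎

## 3 Tracking Descendants with Binary Trees

Until the end of Section 4.2 we fix a member $\pi$ of a BT⁺ proof, with closed set $\Phi$.

### 3.1 Names and blocks

Let $e$ be an edge from $v$ to $w$. Each token of $\Gamma_w$, except a cut formula, is produced from a token of $\Gamma_v$, its *parent*. If a token is produced in several ways, we fix one.

Let $n=(k,t)$ be present at $v$. If $v$ applies $\mathsf{Compress}_k^{rd}$ and $t=rdu$, put $n\cdot e=(k,ru)$. Otherwise put $n\cdot e=n$. By the side condition of Compress, $n\cdot e$ is again a name.

If $v$ applies $\mathsf R_\nu$ with priority $j$, or $\mathsf{Mark}_j$, to the token $a$, we call $n_e=(j,a_j1)$ the *new name* of $e$.

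**Lemma 4.**

1. *Any two strings at the same position of $\Gamma_v$ are equal or $\sqsubseteq$-incomparable.*
2. *Tokens in a common block of level $k$ agree at all positions below $k$.*
3. *Let $n$ have level $k$ and be present at $v$. A token lies in $\Gamma_w(n\cdot e)$ iff it has a parent in $\Gamma_v(n)$ and is not produced by unfolding a formula of priority below $k$.*
4. *A new name $n_e$ is not present at $v$. Its block at $w$ consists of the one token that received the letter $1$.*

*Proof.* (1) This holds at the root. It survives removing tokens, appending one letter to every string at a position, and Compress. The string $o_k$ is not a proper prefix of a string of the conclusion. Nor is a string of the conclusion a proper prefix of $o_k$: by minimality of $o_k$, it would be a proper prefix of another string of the conclusion.

(2) We use induction on the distance from the root. Let two distinct tokens of a premise have a common marked prefix at position $k$. Neither is a cut formula, and neither results from an unfolding or a Mark below $k$, since such tokens are unmarked at $k$. So the rule changes the strings of their parents below $k$ in the same way.

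It remains to see that the parents also have a common marked prefix at $k$. This is clear unless letters are appended at $k$. In that case, if the parents' strings are incomparable, the longest common prefix does not change. If they are equal, they must be marked, because at most one of the two tokens receives a $1$.

(3) Let $n=(k,t)$. Cut formulas and unfoldings of priority below $k$ are unmarked at $k$. If a letter $d$ is appended to $a_k$, then $t\sqsubseteq a_kd$ iff $t\sqsubseteq a_k$. Indeed, $t=a_kd$ would contradict (1), since $n$ is present. Compress deletes the same letter from all strings with prefix $rd$, including $t$, and so preserves membership in the block. Nothing else changes position $k$.

(4) This follows from (1). ∎

We now order the nodes of $\pi$ by listing them. As long as the unlisted nodes contain a cycle, choose a maximal strongly connected set $C$ of unlisted nodes. Choose a name that is preserved on $C$ and a node $v\in C$ at which it progresses. List $v$ next, and call the name $n_v$. When no cycle remains, list the other nodes arbitrarily. The order has the following property:

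> (O) If $v$ is the first node of a strongly connected set $C$, then $n_v$ is defined, is preserved on $C$, and progresses at $v$.

**Definition 3.** A node $v$ that applies $\mathsf{Compress}_j^{r1}$ *credits* the name $(k,t)$ if either $k=j$ and $t\sqsubseteq r$, or $k<j$ and $\Gamma_v(j,r)\subseteq\Gamma_v(k,t)$. Other nodes credit no name.

### 3.2 Configurations

A configuration will describe a block together with a division of it into smaller blocks and single tokens.

A *goal* at $v$ is a name present at $v$, or the symbol $\star$. The goal $\star$ has level $-1$, and we put $\Gamma_v(\star)=\Gamma_v$ and $\star\cdot e=\star$.

For $g=(k,s)$, the *tail* of $a\in\Gamma_v(g)$ consists of the letters of $a_k$ after $s$, followed by the letters of $a_{k+2},\dots,a_m$. For $g=\star$ it consists of all letters of $a_0,\dots,a_m$.

**Definition 4.** A *configuration* over $v$ is a triple $z=(v,g,h)$, where $g$ is a goal at $v$. It is of one of two kinds.

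- *Open:* $h=\infty$. A token of $\Gamma_v(g)$ whose tail contains no $1$ is *loose*. For any other token $a\in\Gamma_v(g)$, let the first $1$ of its tail lie at position $j$, and let $t$ be the prefix of $a_j$ that ends with this $1$. The names $(j,t)$ obtained in this way are the *parts* of $z$.
- *Closed:* $g=(k,s)$ is a name, and $h$ is a natural number not exceeding the greatest length of a string in $\pi$. The *parts* are the present names among $(k,s0^h)$ and $(k,s0^i1)$ for $i<h$. We require their blocks to cover $\Gamma_v(g)$. No token is loose.

The *level* of $z$ is that of $g$.

The blocks of the parts partition the non-loose tokens of $\Gamma_v(g)$. For open configurations this uses Lemma 4(2): all tokens in the block of a part lie in $\Gamma_v(g)$ and have the same first $1$.

Let $e$ lead from $v$ to $w$. If $g\cdot e$ is a goal at $w$, put $z\cdot e=(w,g\cdot e,h')$. Here $h'=h$, unless $g=(k,s)$ and $v$ applies $\mathsf{Compress}_k^{rd}$ with $r=s0^i$ and $i<h$. In that case

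$$h'=i\ \text{ if }d=1,\qquad h'=h-1\ \text{ if }d=0,$$

where $\infty-1=\infty$.

Suppose that $v$ unfolds a formula of priority $j$, or applies $\mathsf{Mark}_j$. Its principal token is *exposed* in $z$ if it lies in $\Gamma_v(g)$, the level of $g$ is at most $j$, and it lies in no part of level at most $j$.

**Lemma 5.** *If $z\cdot e$ is defined, it is a configuration. Its parts are*

- *the names $n\cdot e$ present at $w$, where $n$ is a part of $z$, and*
- *the new name $n_e$, if $v$ applies $\mathsf R_\nu$ or Mark to an exposed token.*

*Each of its loose tokens has a loose parent, or is the unfolding of an exposed μ-formula, or is a cut formula. The last case occurs only if $g=\star$.*

*Proof.* First let the rule differ from Compress. If $z$ is closed, no token is exposed, and Lemma 4(3) gives the claim.

Let $z$ be open. Appending a $0$ does not move the first $1$ of a tail. A cut formula has only unmarked strings. It remains to consider a token $b\in\Gamma_w(g)$ produced from a principal token $a$ by an unfolding of priority $j$ or by $\mathsf{Mark}_j$. Then $a\in\Gamma_v(g)$, and $j$ is at least the level of $g$. If $a$ lies in a part of level at most $j$, its first $1$ is unaffected. Otherwise $a$ is exposed, and its tail has no $1$ at positions up to $j$. As $b$ is unmarked above $j$, it is loose after $\mathsf R_\mu$, and determines the part $n_e$ after $\mathsf R_\nu$ or Mark.

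Now let the rule be Compress. Consider first the exceptional case in the definition of $h'$, so $g=(k,s)$ and $r=s0^i$ with $i<h$.

If $d=1$, then by Lemma 4(1) every token of $\Gamma_v(g)$ has a prefix $s0^l1$ with $l\le i$ at position $k$. The present names of this form are the parts of $z$, whether $z$ is open or closed. The rule renames $s0^i1$ to $s0^i$ and leaves the others unchanged. This gives the closed configuration with $h'=i$.

If $d=0$ and $z$ is closed, then $s0^i1$ is absent, and the parts extending $s0^{i+1}$ lose one $0$. This gives the closed configuration with $h'=h-1$.

In the other cases with $z$ closed, either the goal and all parts lose the same letter of $s$, or none of them changes. In the other cases with $z$ open, no first $1$ of a tail is deleted. At the level of $g$ that would be the case $d=1$ above, and at higher positions the side condition of Compress forbids it. So the parts are just renamed. ∎

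We regard the configurations as a graph, with an edge $e$ from $z$ to $z\cdot e$.

The *slots* of $z$ are the pairs $(n,+)$ for its parts $n$, together with $(g,-)$ if $g\ne\star$. A slot of $z$ with name $n$ *persists* along $e$ if $n\cdot e=n$ and $n$ is present at $w$. It is then a slot of $z\cdot e$. A slot $(n,+)$ is *good* at $v$ if $v$ credits $n$. A slot $(n,-)$ is good at $v$ if $v$ does not credit $n$.

**Lemma 6.** *Let $Z$ be a strongly connected set of configurations, and let $v$ be the first node underlying one of them. Then exactly one $z\in Z$ lies over $v$. Moreover, some slot belongs to all configurations in $Z$, persists along all edges inside $Z$, and is good at $v$.*

*Proof.* Along an edge the goal can only lose letters, and $h$ can only decrease. So $g$ and $h$ are constant on $Z$, and $z$ is unique. If $g$ is a name that $v$ does not credit, take $(g,-)$.

Otherwise write $n_v=(j,u)$. By (O), the node $v$ applies $\mathsf{Compress}_j^{r1}$ with $r\in u0^*$. The level $k$ of $g$ is at most $j$, and $\Gamma_v(j,r)\subseteq\Gamma_v(g)$. If $k=j$, then $g=(k,s)$ with $s\sqsubseteq r$. The only edge leaving $z$ stays in $Z$ and so does not change $h$. Hence in this case

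$$r\ne s0^i\quad\text{for all }i<h.\tag{1}$$

*Case 1: $z$ is closed.* No edge inside $Z$ creates a part. None renames a part, since that would change $g$ or $h$. As $Z$ is strongly connected, no part disappears either, so all parts persist. If $k<j$, the tokens of $\Gamma_v(j,r)$ agree at position $k$, so they lie in one part. If $k=j$, then by (1) the string $r$ extends the string of a part. In both cases $v$ credits that part.

*Case 2: $z$ is open.* We first find a credited part $n$ of level at most $j$ with $\Gamma_v(n_v)\subseteq\Gamma_v(n)$.

If $k=j$, then by (1) the string $r$ has a prefix $t=s0^i1$. Since $r\in u0^*$, we have $t\sqsubseteq u$, and we take $n=(j,t)$.

If $k<j$, the tokens of $\Gamma_v(n_v)\supseteq\Gamma_v(j,r)$ agree below $j$ and share the marked prefix $u$ at $j$. So they all lie in $\Gamma_v(g)$ and determine the same part $n$. This part either has level below $j$, or is $(j,t)$ with $t\sqsubseteq u\sqsubseteq r$. Thus it is credited.

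Now follow a closed walk from $z$ through all edges inside $Z$, applying $\cdot\,e$ to $n$ at each step. We claim that the current image of $n$ is always a part whose block contains the block of $n_v$. Indeed, $n_v$ is preserved, so its next block is nonempty. By Lemma 4(3), the tokens of that block have parents in the current block of $n_v$, and are not unfoldings of priority below $j$. Since $n$ has level at most $j$, they lie in the next image of $n$. That image is a part by Lemma 5.

At the end of the walk the image is $n$ again, because the parts of $z$ are disjoint. Renaming shortens a name, so $n$ was never renamed. Take the slot $(n,+)$. ∎

## 4 Translating Proofs

### 4.1 The invariants

Let $\xi_1,\dots,\xi_N$ and $F$ be as in Lemma 1(3). We simultaneously define an assignment $(\alpha_1,\dots,\alpha_N)$ for $F$, and a system $E_n$ for each name $n$ that is present somewhere in $\pi$.

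The system $E_n$ has a variable $x_v$ for each node $v$ at which $n$ is present. The variables are ordered like the nodes. The variable $x_v$ has type ν if $v$ credits $n$, and type μ otherwise. We write $H_{v,n}$ for its solution. For an edge $e$ from $v$ to $w$ put

$$y_{e,n}=\begin{cases}\bot&\text{if }n\cdot e\text{ is not present at }w,\\ x_w&\text{if }n\cdot e=n\text{ is present at }w,\\ H_{w,n\cdot e}&\text{otherwise.}\end{cases}$$

The right-hand side $f_{v,n}$ is given by the first line below that applies. Here $e,e'$ are the edges leaving $v$, and "inside" means that the principal token lies in $\Gamma_v(n)$.

| Rule at $v$ | $f_{v,n}$ |
|---|---|
| a rule without premises | the disjunction of the formulas in $\Gamma_v(n)$ |
| $\mathsf R_\land$ inside | $y_{e,n}\land y_{e',n}$ |
| $\mathsf R_\land$ or Cut | $y_{e,n}\lor y_{e',n}$ |
| $\mathsf R_\Box$ inside | $\Box y_{e,n}$ |
| $\mathsf R_\Box$ | $\Diamond y_{e,n}$ |
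| unfolding of $\xi_i$ inside, with $\Omega(\xi_i)$ below the level of $n$ | $\alpha_i\lor y_{e,n}$ |
| any other | $y_{e,n}$ |

Put $\zeta_i=F[\alpha_1,\dots,\alpha_{i-1}]_i$. If $\xi_i$ is a μ-formula, let $\alpha_i=\zeta_i$. If it is a ν-formula, let

$$\alpha_i=\zeta_i\lor\theta_i,\qquad\theta_i=\bigvee\{H_{w,n_e} : e\text{ leads to }w\text{ from a node that unfolds }\xi_i\}.$$

This recursion is well founded. A system of level $k$ uses only the $\alpha_i$ with $\Omega(\xi_i)<k$, and systems of level $k$ for shorter names. The formula $\alpha_i$ uses only earlier $\alpha_j$ and systems of level $\Omega(\xi_i)$.

*Remark 1.* Informally, $H_{v,n}$ describes a game along $\pi$. The falsifier chooses at the conjunctions and boxes inside the block, and the verifier makes all other choices. The verifier wins an infinite play if the first node in our order that is visited infinitely often credits the block. Disjoint blocks control different choices, so falsifier's strategies for them can be combined. The proofs below do not use this reading.

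For $\varphi\in\Phi$ write $\varphi^{(i)}=\varphi^\circ(F[\alpha_1,\dots,\alpha_i])$ and $\varphi^*=\varphi^{(N)}$. Thus $\varphi^{(0)}=\varphi$ and $\xi_i^*=\alpha_i$, and $*$ commutes with the Boolean and modal connectives. If $\xi_i$ is a μ-formula, then $\varphi^{(i)}=\varphi^{(i-1)}$ by Lemma 1(2). With Lemma 3(1) we therefore derive, for all $i$,

$$\varphi^{(i-1)}\le\varphi^{(i)},\qquad\text{and hence}\qquad\varphi\le\varphi^*.\tag{2}$$

The main task is to derive the converse implications.

### 4.2 From BT⁺ to Koz

For $k\in\{-1,0,2,\dots,m\}$, let $(P_k)$ say that the following formulas have been derived:

- **(a)** $\mathrm{unf}(\xi)^*\le\xi^*$, for every μ-formula $\xi\in\Phi$ of priority above $k$;
- **(b)** $H_{w,n_e}\le\varphi^*$, whenever $e$ leads to $w$ from a node that applies $\mathsf{Mark}_j$, with $j>k$, to a token with formula $\varphi$;
- **(c)** if $k=-1$: the formulas $\varphi^*\le\varphi$ for $\varphi\in\Phi$, and the disjunction of each leaf sequent of $\pi$.

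For a slot $c=(n,+)$ let $E_c=E_n$. For $c=(n,-)$ let $E_c$ be the dual of $E_n$. We write $f_{v,c}$ for the right-hand sides of $E_c$. Note that $x_v$ has type ν in $E_c$ exactly if $c$ is good at $v$.

Let $L_z$ be the disjunction of $\varphi^*$ over the loose tokens $\varphi^\sigma$ of $z$. For $z$ over $v$ we want to derive

$$D_z\;=\;L_z\lor\bigvee_{c\text{ a slot of }z}E_c[\,]_v .$$

If the goal $g$ is a name, this says that $H_{v,g}\le L_z\lor\bigvee_n H_{v,n}$, where $n$ ranges over the parts.

The next lemma treats one rule application, and allows arbitrary formulas in the persisting slots. Let $X$ give each slot $c$ a tuple $X_c$ of formulas, indexed by the variables of $E_c$. For an edge $e$ from $z$ to a configuration $z'$ over $w$, put

$$D_e(X)=L_{z'}\ \lor\bigvee_{c\text{ persists along }e}(X_c)_w\ \lor\bigvee_{\text{other slots }c\text{ of }z'}E_c[\,]_w .$$

**Lemma 7.** *Let $z=(v,g,h)$ have level $k$, and assume $(P_k)$. From the formulas $D_e(X)$ for the edges leaving $z$ there is a short derivation of*
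$$L_z\lor\bigvee_{c\text{ a slot of }z}f_{v,c}(X_c).$$

*Proof.* For a part $n$, let $Y_{e,n}$ and $G_n$ be the values of $y_{e,n}$ and $f_{v,n}$ at $X_{(n,+)}$. Let $Y_e$ and $G$ be the values of $y_{e,g}$ and $f_{v,g}$ at the componentwise negation of $X_{(g,-)}$. If $g=\star$, let $Y_e=G=\top$. We must derive $G\le R$, where $R=L_z\lor\bigvee_nG_n$.

By Lemma 5, the hypothesis for $e$ reads

$$Y_e\le\bigvee_nY_{e,n}\lor L_{z\cdot e}\lor H_e.\tag{3}$$

Here $H_e$ is $H_{w,n_e}$ if $e$ creates a part, and $\bot$ otherwise. If $z\cdot e$ is undefined, then $Y_e=\bot$, so (3) holds with its last two disjuncts omitted. Let $a$ be the principal token, if there is one.

*Leaves.* If $g$ is a name, every token of $\Gamma_v(g)$ is loose or lies in a part, and (2) gives $G\le R$. For $g=\star$ use (c) as well.

*$\mathsf R_\lor$, Resolve, Weak, Compress.* Here $G=Y_e$, and each disjunct on the right of (3) implies $R$.

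*$\mathsf R_\land$.* If $a\notin\Gamma_v(g)$, then (3) gives $Y_e\le R$ and $Y_{e'}\le R$, and $G=Y_e\lor Y_{e'}$. Otherwise (3) gives $Y_e\le U\lor R$ and $Y_{e'}\le U'\lor R$. Here $U,U'$ are $Y_{e,n},Y_{e',n}$ if $a$ lies in the part $n$, and the two starred conjuncts if $a$ is loose. In both cases $U\land U'$ is a disjunct of $R$. So $G\le Y_e\land Y_{e'}\le R$.

*Cut on $\varphi$.* If $g$ is a name, argue as for $\mathsf R_\land$ with $a\notin\Gamma_v(g)$. If $g=\star$, we obtain $\varphi^*\lor R$ and $(\overline\varphi)^*\lor R$. Then (c) gives $R$.

*$\mathsf R_\Box$.* Write (3) as $Y_e\le U\lor Q$. Here $U$ is $Y_{e,n}$ if $a$ lies in the part $n$, the starred argument of $a$ if $a$ is loose, and $\bot$ if $a\notin\Gamma_v(g)$. The formula $Q$ collects the other disjuncts, and $\Diamond Q\le R$. If $a\in\Gamma_v(g)$, then $G\le\Box Y_e\le\Box U\lor\Diamond Q\le R$. Otherwise $G=\Diamond Y_e\le\Diamond Q\le R$.

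*Unfolding of $\xi_i$, of priority $j$.* Suppose first that $a\notin\Gamma_v(g)$, or that $a$ lies in a part of level at most $j$. Then $G=Y_e$, and each disjunct on the right of (3) implies $R$.

Otherwise $a$ is loose or lies in a part of level above $j$. In both cases $\alpha_i\le R$. Since $G\le\alpha_i\lor Y_e$, it suffices to treat the one additional disjunct that occurs in (3) when $a$ is exposed. For $\mathsf R_\nu$ it is $H_{w,n_e}$, a disjunct of $\theta_i$ and so of $\alpha_i$. For $\mathsf R_\mu$ it is $\mathrm{unf}(\xi_i)^*$. In this case $j\ge k$ is odd and positive, so $j>k$, and (a) gives $\mathrm{unf}(\xi_i)^*\le\alpha_i$.

*$\mathsf{Mark}_j$.* Again $G=Y_e$, and only an exposed $a$ needs attention. Since $a$ is unmarked from position $j$ on, it is loose and $j>k$. So (b) gives $H_e\le L_z$. ∎

**Lemma 8.** *Assume $(P_k)$. Then $D_z$ is derivable for all configurations $z$ of level $k$, by a derivation of size polynomial in the size of $\pi$.*

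*Proof.* A *state* $B$ gives each slot $c$ an assignment $\beta_c$ for $E_c$. Let $D_z^B$ be $D_z$ with $E_c[\beta_c]$ in place of $E_c[\,]$. Let $D_e^B$ be $D_e(X)$ for $X_c=E_c[\beta_c]$.

Call $B$ *admissible* for a set $Z$ of configurations of level $k$ if every slot $c$ with nonempty $\beta_c$ satisfies two conditions:

- it belongs to all configurations in $Z$ and persists along all edges inside $Z$;
- $\beta_c$ assigns no variable $x_v$ such that $v$ underlies a configuration in $Z$.

The first condition implies that $D_e^B=D_{z'}^B$ for every edge $e$ inside $Z$ with target $z'$, up to the order of disjuncts.

*Claim.* If $B$ is admissible for $Z$, and $D_e^B$ has been derived for all edges $e$ from $Z$ to its complement, then we can derive $D_z^B$ for all $z\in Z$.

The lemma's formulas are obtained by taking for $Z$ all configurations of level $k$, with all assignments empty. We prove the claim by induction on the cardinality of $Z$. The empty set needs no argument.

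*Case 1: $Z$ has several strongly connected components.* Treat the components one at a time, each after all those reachable from it. The state $B$ is admissible for each. An edge out of a component either leaves $Z$ or ends in a configuration that has already been treated.

*Case 2: $Z=\{z\}$ has no loop.* Apply Lemma 7. Since $\beta_c$ does not assign $x_v$, Lemmas 1 and 2 give $f_{v,c}(E_c[\beta_c])\le E_c[\beta_c]_v$ for every slot $c$. This yields $D_z^B$.

*Case 3: $Z$ is strongly connected.* Take $v$, $z$ and a slot $c$ from Lemma 6. Using Lemma 1(2), extend $\beta_c$ to all variables before $x_v$ without changing $E_c[\beta_c]$. The state remains admissible, because $v$ is the first node underlying $Z$. Write

$$D_z^B=\zeta\lor\Theta,\qquad\text{where }\zeta=E_c[\beta_c]_v$$

and $\Theta$ collects the other disjuncts. Let $B'$ arise from $B$ by replacing $\beta_c$ with $\beta'_c=(\beta_c,\zeta\lor\overline\Theta)$. No other slot is affected, so $D_z^{B'}$ is the tautology $\zeta\lor\overline\Theta\lor\Theta$.

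The state $B'$ is admissible for $Z\setminus\{z\}$. For an edge $e$ out of $Z$ we obtain $D_e^{B'}$ from $D_e^B$ by Lemma 3(1), which applies because $c$ is good at $v$. For an edge $e$ inside $Z$ with target $z'$ we still have $D_e^{B'}=D_{z'}^{B'}$, because $c$ persists. In particular $D_e^{B'}$ is a tautology if $z'=z$. So the induction hypothesis gives $D_{z'}^{B'}$ for all $z'\in Z\setminus\{z\}$.

We now have $D_e^{B'}$ for all edges leaving $z$. Apply Lemma 7, and treat the slots other than $c$ as in Case 2. The result is

$$\overline\Theta\le f_{v,c}(E_c[\beta'_c]).$$

Lemma 3(2) gives $\overline\Theta\le\zeta$, which is $D_z^B$. It also gives $E_c[\beta'_c]\le E_c[\beta_c]$ componentwise, and this turns each $D_{z'}^{B'}$ into $D_{z'}^B$. The claim is proved.

*Size.* Let $S$ be the size of $\pi$. There are $O(S)$ pairs of a node and a goal at it, and hence $O(S^2)$ configurations. The recursion always passes to disjoint sets, so each configuration plays the role of $z$ in Case 2 or 3 exactly once. Each such step uses polynomially many short derivations.

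To bound the formulas, keep a stock that is closed under $\to_C$ and negation. Initially it contains all $H_{v,n}$ and all $\varphi^{(i)}$. These come from $O(S)$ pairs of a system and an assignment, where each system has size $O(S)$. By the observation after Lemma 1, each pair adds only polynomially many formulas to those constructed before it. A step in Case 3 adds one Boolean combination of $O(S)$ stock formulas, and the instances of one system under one new assignment. The stock thus grows by a polynomial in $S$ at each step, independently of its current size. All short derivations concern stock formulas, and their auxiliary formulas never enter later assignments. ∎

**Theorem 2.** *If $\Gamma$ has a BT⁺ proof of size $S$, in particular a BT proof of size $S$, then $\bigvee\Gamma$ has a Koz proof of size $S^{O(1)}$. Sizes are the closure-based sizes of Section 2.*

*Proof.* We translate the members of the proof in order. Let $\pi$ be the current one. The disjunction of each of its leaf sequents has a short derivation. For Lem this uses uniform substitution and an earlier member.

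By downward induction on $k=m,m-2,\dots,0,-1$ we establish $(P_k)$, together with

$$\varphi^{(i)}\le\varphi^{(i-1)}\qquad\text{for all }\varphi\in\Phi\tag{4}$$

for all $i$ with $\Omega(\xi_i)>k$. For μ-formulas $\xi_i$, (4) is an identity.

Condition (a) of $(P_k)$ follows from these instances of (4). Indeed, if $\xi_i$ is a μ-formula of priority above $k$, then

$$\mathrm{unf}(\xi_i)^*\le\mathrm{unf}(\xi_i)^{(i-1)}=\mathrm{unf}(\zeta_i)\le\zeta_i=\xi_i^*.$$

For $k=-1$ they also give $\varphi^*\le\varphi$, and hence (c). So we only need to establish (b), and (4) for ν-formulas. For $k=m$ there is nothing to prove.

Assume that stage $k\ge0$ is complete. Let $e$ be an edge to $w$ whose new name $n_e$ has level $k$. By Lemma 4(4), the block of $n_e$ is a single token, say with formula $\psi$. This token is loose in $(w,n_e,\infty)$. So Lemma 8 gives

$$H_{w,n_e}\le\psi^*.$$

For the rule $\mathsf{Mark}_k$, this is the part of (b) that the next stage needs. For $\mathsf R_\nu$ it gives $\theta_i\le\mathrm{unf}(\xi_i)^*$ for every $\xi_i$ of priority $k$.

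Treat these $i$ in decreasing order. Since (4) is known for all larger indices, we obtain

$$\theta_i\le\mathrm{unf}(\xi_i)^{(i)}=\mathrm{unf}(\xi_i)^\circ\big(F[\alpha_1,\dots,\alpha_{i-1},\zeta_i\lor\theta_i]\big).$$

Lemma 3(2) now gives (4) for $i$. This completes the induction.

Finally, apply Lemma 8 to the configuration $(v,\star,\infty)$, where $v$ is the root. All its tokens are loose, so we obtain the disjunction of the starred root formulas. By (c) we may remove the stars. There are polynomially many stages, each of polynomial size. ∎

Walukiewicz' theorem [20] follows, with a bound on proof size.

**Corollary 1.** *Every valid formula $\varphi$ is provable in Koz. If $|\varphi|\ge2$, and $m\ge2$ bounds the even priorities of a parity function for $\mathrm{Clos}(\varphi)$, there is a proof of closure-based size $|\varphi|^{O(m|\varphi|)}$.*

*Proof.* The first statement follows from Theorems 1 and 2. When the rules of BT are applied with the prescribed precedence, at most $|\varphi|^{O(m|\varphi|)}$ sequents occur [4, Sect. 4.3]. Consider the game on these sequents in which Prover chooses a rule application and her opponent chooses a premise. Prover wins at axioms. She wins an infinite play if some name is eventually always preserved and progresses infinitely often.

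A BT proof provides a winning strategy. The winning condition is a Rabin condition, so Prover also has a positional winning strategy [10]. This strategy is a cyclic proof with at most one node per sequent, and Theorem 2 applies to it. ∎

### 4.3 From Koz to BT⁺

Simulating coinduction by a cycle is standard. The difficulty here is that a cycle with only two formulas might still run through exponentially many annotations. We use Mark to keep the annotations fixed.

**Lemma 9.** *Let $\varphi$ be positive in $x$. Let $q\ne x$ be a variable that is free in exactly one of $\psi$ and $\chi$, and is not free in $\varphi$. There are cyclic proofs, of size polynomial in $|\varphi|+|\psi|+|\chi|$,*

1. *of the sequent $\overline{\varphi[\psi/x]},\varphi[\chi/x]$, using $\overline\psi,\chi$ as a lemma;*
2. *if $\chi=\nu x.\varphi$, of the sequent $\overline\psi,\chi$, using $\overline\psi,\varphi[\psi/x]$ as a lemma.*

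*Proof.* For $\delta\in\mathrm{Clos}(\varphi)\cup\{x\}$ put $A_\delta=\overline{\delta[\psi/x]}$ and $B_\delta=\delta[\chi/x]$. Call $\delta$ *active* if $x$ is free in it. Because of $q$, we have $A_\delta\ne B_{\delta'}$ for all active $\delta,\delta'$.

Choose an injective parity function with linearly bounded values. Say that side $A$ *owns* the priorities of the ν-formulas $A_\delta$ with $\delta$ active, and similarly for side $B$. No position has two owners. In the *standard annotation*, the owner of a position has the string $1$ there and the other side has $0$. At unowned positions both strings are empty. The proof has one standard node for each $\delta$, carrying $A_\delta,B_\delta$ with this annotation.

Suppose that an annotation is standard, except that one side has $0$ at all its own positions above some $j$. We can then *restore* it: apply $\mathsf{Compress}_k^{0}$ at these positions, and then apply $\mathsf{Mark}_k$ to that side in increasing order of $k$. From the root we reach the standard annotation by Mark alone.

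At the standard node for $\delta$ we proceed as follows.

- If $\delta$ is inactive, apply Id.
- If $\delta$ is active and Boolean, apply $\mathsf R_\lor$, $\mathsf R_\land$ and Weak. If it is active and modal, apply $\mathsf R_\Box$. This leads to the standard nodes for the arguments of $\delta$.
- If $\delta$ is an active fixpoint formula, unfold each side in turn, restoring the annotation after each unfolding. A ν-unfolding of priority $j$ produces the strings $11$ and $00$ at position $j$. In that case apply $\mathsf{Compress}_j^{11}$ and $\mathsf{Compress}_j^{00}$ before restoring.
- If $\delta=x$, in item 1 apply Lem. In item 2, unfold $\chi$ as just described, which gives $\overline\psi,B_\varphi$. Then cut on $\varphi[\psi/x]$. One premise is closed by Lem. In the other, remove $\overline\psi$ and restore the annotation of $A_\varphi$. This leads to the standard node for $\varphi$.

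The derivation has polynomial size. For an owned position $k$, the name $(k,1)$ progresses whenever its owner is unfolded with priority $k$. It is preserved throughout a passage between standard nodes, with two exceptions. One is that its owner is unfolded with priority below $k$. The other is that its owner is $A$ and the passage starts at $x$.

A strongly connected set of nodes consists of passages that form a closed walk through active formulas $\delta$.

Suppose that the walk contains $x$, so that we are in item 2. Every $B_\delta$ on the walk lies in $\mathrm{Clos}(\chi)$ and has $\chi$ as a subformula. Thus side $B$ is never unfolded with priority below $\Omega(\chi)$. The name $(\Omega(\chi),1)$ is preserved and progresses.

Otherwise (F3) gives a fixpoint formula $\delta$ on the walk that is a subformula of all the others. One of $A_\delta,B_\delta$ is a ν-formula, say of priority $k$. The formulas on its side form a closed $\to_C$-walk and all have it as a subformula. So that side is never unfolded with priority below $k$, and $(k,1)$ is preserved and progresses. ∎

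**Theorem 3.** *If $\varphi$ has a Koz proof of size $S$, then it has a BT⁺ proof of size $S^{O(1)}$. Hence Koz and BT⁺ are polynomially equivalent for the closure-based sizes of Section 2.*

*Proof.* We prove each line of the Koz proof as a lemma. The propositional axioms and K have fixed finite proofs. A fixpoint axiom takes $\mathsf R_\lor$, $\mathsf R_\mu$ and Id. Substitution is Lem, and necessitation is $\mathsf R_\Box$ followed by Lem. Modus ponens takes a constant number of steps with Cut. So does passing between a formula $\psi\to\chi$ and the sequent $\overline\psi,\chi$.

Consider a coinduction from $\psi\le\delta[\psi/x]$ to $\psi\le\nu x.\delta$. Recall that $|\delta|=O(|\nu x.\delta|)$. Put $\psi'=\psi\land(q\lor\overline q)$, with $q$ fresh. Both implications between $\psi$ and $\psi'$ take a constant number of steps. Lemma 9(1) gives $\delta[\psi/x]\le\delta[\psi'/x]$, so cuts give $\psi'\le\delta[\psi'/x]$. Lemma 9(2) gives $\psi'\le\nu x.\delta$, and a further cut gives the conclusion.

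Written with sequents, the induction rule for μ is the coinduction rule for the negated formulas. Each line thus contributes a constant number of members, each of polynomial size. ∎

*Remark 2.* The only property of leaves used in Theorem 2 is that their disjunctions have short derivations. Both simulations therefore remain valid if a substitution-closed set of formulas is added to Koz as axioms, and sequents containing one of them are admitted as leaves in BT⁺.

## 5 Conclusions and Future Work

The binary trees of BT were introduced to certify the soundness of cycles. We have shown that they also determine a polynomial family of induction invariants. With formulas measured by closure size, BT therefore has no superpolynomial advantage over Kozen's system with substitution, and BT⁺ matches that system up to a polynomial.

Our argument leaves two questions open. The first is whether Koz polynomially simulates JS. A reset in JS erases names below a node of the Safra tree, after which the annotation no longer identifies the descendants of the corresponding unfoldings. Our systems $E_n$ need exactly this information. A negative answer would show that the choice of determinization construction affects proof size even in the presence of cut.

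The second is whether Theorem 3 holds without Mark. That rule serves only to keep annotations uniform, but we do not know how to remove it at polynomial cost.

## References

1. Afshari, B., Leigh, G.E.: Cut-free completeness for modal mu-calculus. In: LICS 2017.
2. Afshari, B., Leigh, G.E., Menéndez Turata, G.: Demystifying μ. Fundamenta Informaticae, doi:10.46298/fi.12773; arXiv:2401.01096.
3. Das, A.: On the logical complexity of cyclic arithmetic. Logical Methods in Computer Science 16(1) (2020).
4. Dekker, M., Kloibhofer, J., Marti, J., Venema, Y.: Proof systems for the modal μ-calculus obtained by determinizing automata. In: TABLEAUX 2023; arXiv:2307.06897.
5. Doumane, A.: Constructive completeness for the linear-time μ-calculus. In: LICS 2017.
6. Enqvist, S., Seifan, F., Venema, Y.: Completeness for the modal μ-calculus: separating the combinatorics from the dynamics. Theoretical Computer Science 727 (2018).
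7. Fogarty, S., Kupferman, O., Vardi, M.Y., Wilke, T.: Profile trees for Büchi word automata, with application to determinization. Information and Computation 245, 136–151 (2015).
8. Grotenhuis, L., Otten, D.: A direct translation from abstract cyclic proofs to inductive proofs. arXiv:2602.12054 (2026).
9. Jungteerapanich, N.: Tableau systems for the modal μ-calculus. Ph.D. thesis, University of Edinburgh (2010).
10. Klarlund, N.: Progress measures, immediate determinacy, and a subset construction for tree automata. Annals of Pure and Applied Logic 69 (1994).
11. Kloibhofer, J.: A note on the incompleteness of Afshari & Leigh's system Clo. arXiv:2307.06846 (2023).
12. Kozen, D.: Results on the propositional μ-calculus. Theoretical Computer Science 27, 333–354 (1983).
13. Kupke, C., Marti, J., Venema, Y.: Size matters in the modal μ-calculus. arXiv:2010.14430 (2020).
14. Marti, J., Venema, Y.: A focus system for the alternation-free μ-calculus. In: TABLEAUX 2021, pp. 371–388.
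15. Niwiński, D., Walukiewicz, I.: Games for the μ-calculus. Theoretical Computer Science 163, 99–116 (1996).
16. Pauly, M.: A modal logic for coalitional power in games. Journal of Logic and Computation 12(1) (2002).
17. Sprenger, C., Dam, M.: On the structure of inductive reasoning: circular and tree-shaped proofs in the μ-calculus. In: FoSSaCS 2003.
18. Stirling, C.: A tableau proof system with names for modal mu-calculus. In: HOWARD-60, pp. 306–318 (2014).
19. Tamura, K.: Tableau consequence under positive contexts: a reconstruction of Walukiewicz's completeness proof. arXiv:2611.30009 (2026).
20. Walukiewicz, I.: Completeness of Kozen's axiomatisation of the propositional μ-calculus. Information and Computation 157, 142–182 (2000).

## A Appendix

### A.1 Equation systems

*Proof of Lemma 1.* (1) By downward induction on $\ell$ we show that $E^\ell_i=x_i$ for $i\le\ell$, and that $E_i^\ell$ is an $\eta_i$-formula with unfolding $f_i(E^\ell)$ for $i>\ell$. In the step to $\ell-1$, the unfolding of $E_\ell^{\ell-1}=\eta_\ell x_\ell.f_\ell(E^\ell)$ is $f_\ell(E^{\ell-1})$ by definition. For $i>\ell$, use that unfolding commutes with substitution. Substituting $\beta$ gives the claim.

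(2) Substitute $\beta$ in the definition of $E^\ell$ from $E^{\ell+1}$.

(3) Let $\varphi_\ell$ arise from $\varphi$ by replacing the maximal occurrences of members of $\{\xi_1,\dots,\xi_\ell\}$ by the corresponding fresh variables. Then $\varphi_0=\varphi$ and $\varphi_N=\varphi^\circ$, and

$$\varphi_{\ell-1}=\varphi_\ell[(\xi_\ell)_{\ell-1}/x_\ell].\tag{5}$$

Write $\xi_\ell=\eta_\ell x_\ell.\chi$, and consider $\mathrm{unf}(\xi_\ell)=\chi[\xi_\ell/x_\ell]$. Suppose that an occurrence of $\xi_i$ with $i\le\ell$ properly contains an inserted copy of $\xi_\ell$. Then $\xi_\ell$ is a proper subformula of $\xi_i$, and $\xi_i\in\mathrm{Clos}(\xi_\ell)$ by (F1). So $\Omega(\xi_\ell)<\Omega(\xi_i)$, contrary to the enumeration.

The inserted copies are therefore maximal occurrences. The other maximal occurrences lie in $\chi$, which is too short to contain $\xi_\ell$. Hence

$$(\xi_\ell)_{\ell-1}=\eta_\ell x_\ell.\,\mathrm{unf}(\xi_\ell)_\ell.\tag{6}$$

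By downward induction on $\ell$, equations (5) and (6) give $\varphi_\ell=\varphi^\circ(F^\ell)$ for all $\varphi\in\Phi$. The case $\ell=0$ is the claim. ∎

### A.2 Monotonicity

The usual induction on $\varphi$ need not be polynomial in $|\varphi|$. We instead prove monotonicity as a formula and reuse it by substitution.

*Proof of Lemma 2.* Put $\boxdot\gamma=\nu y.(\gamma\land\Box y)$, with $y$ fresh. The fixpoint axiom gives $\boxdot\gamma\le\gamma$ and $\boxdot\gamma\le\Box\boxdot\gamma$. By coinduction, $\boxdot\gamma\le\gamma'$ yields $\boxdot\gamma\le\boxdot\gamma'$.

Let $F$ be the system of Lemma 1(3) for $\mathrm{Clos}(\varphi)$, with right-hand sides $f_i$. Write $x_0$ for $x$, and let $\tau$ range over the terms $\delta^\circ$ with $\delta\in\mathrm{Clos}(\varphi)$. Write $\tau^\ell(x_0,\dots,x_\ell)$ for $\tau(F^\ell)$. Take fresh variables $p_i,q_i$, and let $\gamma_\ell=\bigwedge_{i\le\ell}(p_i\to q_i)$. For $\ell=N,\dots,0$ and all $\tau$ we derive

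$$\boxdot\gamma_\ell\land\tau^\ell(p_0,\dots,p_\ell)\le\tau^\ell(q_0,\dots,q_\ell).\tag{7}$$

For $\ell=N$ this follows by induction on $\tau$, which is fixpoint-free and positive in all $x_i$. The modal cases use $\boxdot\gamma_N\le\Box\boxdot\gamma_N$.

Assume (7) for some $\ell\ge1$. Put $\gamma=\gamma_{\ell-1}$, and write $\vec p,\vec q$ for the variables with index below $\ell$. From $\boxdot\gamma\land U\le V$ we obtain $\boxdot\gamma\le\boxdot(\gamma\land(U\to V))$. Substituting $U,V$ for $p_\ell,q_\ell$ in (7) therefore gives the derived rule

$$\frac{\boxdot\gamma\land U\le V}{\boxdot\gamma\land\tau^\ell(\vec p,U)\le\tau^\ell(\vec q,V)}.\tag{8}$$

Let $P=\eta_\ell y.f_\ell^\ell(\vec p,y)$ and $Q=\eta_\ell y.f_\ell^\ell(\vec q,y)$. We show that $\boxdot\gamma\land P\le Q$.

If $\eta_\ell=\nu$, use (8) with $U=P$ and $V=\boxdot\gamma\land P$. Together with the axiom $P\le f_\ell^\ell(\vec p,P)$ this gives $V\le f_\ell^\ell(\vec q,V)$. So $V\le Q$ by coinduction.

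If $\eta_\ell=\mu$, use (8) with $U=(\boxdot\gamma\to Q)$ and $V=Q$. Together with the axiom $f_\ell^\ell(\vec q,Q)\le Q$ this gives $f_\ell^\ell(\vec p,U)\le U$. So $P\le U$ by induction.

Now (8) with $U=P$ and $V=Q$ gives (7) for $\ell-1$. Each of the $N$ stages has polynomially many lines, and these have polynomial closure size by Lemma 1(1) and (F2).

Finally take $\ell=0$ and $\tau=\varphi^\circ$, and substitute $\psi,\chi$ for $p_0,q_0$. From $\psi\le\chi$ we obtain $\boxdot(\psi\to\chi)$ by coinduction with the invariant $\top$. This proves the first statement.

For $\xi=\nu x.\delta$, the implication $\xi\le\mathrm{unf}(\xi)$ is an axiom. Monotonicity turns it into $\mathrm{unf}(\xi)\le\delta[\mathrm{unf}(\xi)/x]$, and coinduction gives $\mathrm{unf}(\xi)\le\xi$. This proof is short because $|\delta|=O(|\xi|)$. The case of μ is dual. ∎
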